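# From PRAXIS to RILL: Decision Tree Rashomon Sets with Polynomial Delay and Square-Root Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

PRAXIS (Heile et al., 2026a) approximates the Rashomon set of sparse decision trees in polynomial time per member of that set. This guarantee is an average over a complete run. No tree is available until the search ends, and memory can grow linearly with the number of trees. We present RILL, which lists exactly the same $N$ trees for any proxy. The per-tree cost of PRAXIS becomes a worst-case bound on the wait for the next tree, and memory falls to $\sqrt N$ times a polynomial in the input size. For black-box proxies, we prove that neither the number of proxy calls per wait nor the exponent $1/2$ can be improved. For the default proxy, with $n\ge k^2$ samples, $k$ features and a fixed sparsity penalty, we also reduce the cost per tree from $O(nk^3d^3)$ to $O(nk^{2.09}d^3)$ at depth $d$.

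## 1 Introduction

A dataset often supports many almost equally accurate models (Breiman, 2001). Listing them lets a user search this *Rashomon set* $\mathcal R$ for a model with further desirable properties. For decision trees, exact listing includes finding an optimal tree, which is NP-hard.

Heile et al. (2026a) avoid this obstacle by pruning with a fast *proxy* for the optimal objective. Their main result (Theorem 3.2) states that PRAXIS finds a subset $F\subseteq\mathcal R$ in time $O(|\mathcal R|\Delta)$, where
$$\Delta=kd\cdot\mathrm{ProxyCompute}(n,k,d).$$
Their memory bound (Theorem 3.4) is $O(nk+\sum_{t\in\mathcal R}|t|)$. Rashomon sets can be exponentially large, so these bounds allow an exponential wait for the first tree.

Trees cannot simply be printed as they are found. An improvement in one branch enlarges the budget of its sibling, which must then be searched again. The trees must also be combined across branches under a shared budget. Both steps seem to require a record of the whole search.

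Our algorithm, RILL (**R**ashomon **I**ncremental **L**ow-memory **L**isting), stores a small part of the search and recomputes the rest. With $N=|F|\le|\mathcal R|$, our contributions are as follows.

(1) RILL lists $F$ with worst-case delay $O(\Delta)$, and hence in total time $O(N\Delta)$, using $\sqrt N\cdot\mathrm{poly}(n,k,d)$ memory (Theorem 3.7).

(2) For the default proxy and sparse trees, it saves almost a factor $k$ per tree (Corollary 3.8).

(3) With a black-box proxy, a single wait can require $\Omega(kd)$ proxy calls, and polynomial delay requires $N^{1/2-o(1)}$ memory (Theorem 3.9).

## 2 Related Work

**Optimal Rashomon Sets.** TreeFARMS (Xin et al., 2022) represents all of $\mathcal R$. SORTeD (Arslan et al., 2025) lists it in order of objective and can be stopped early. Its first output is an optimal tree, so its initial wait is not polynomially bounded unless P = NP.

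**Rashomon Set Approximations.** RESPLIT (Babbar et al., 2025) combines greedy and exact search. PRAXIS introduced the proxy framework used here. We take from it the pilot trees, the monotonicity in the budget, and the idea that new trees pay for repeated searches.

The closest later work is ArborEnum (Heile et al., 2026b). It handles continuous features and keeps one extendable graph node per subproblem, which can also recover additional trees. It holds its graph in memory and extracts trees after the search. Its anytime mode first solves a complete instance on the initial features and then adds thresholds. On the instances of Theorem 3.9(b), any method that builds the graph first needs $\Omega(N)$ memory and $\Omega(N)$ time before its first tree. There RILL needs $\sqrt N\,\mathrm{polylog}\,N$ memory and has delay $\mathrm{polylog}\,N$.

**Enumeration Algorithms.** Polynomial delay was formalized by Johnson et al. (1988). The geometric amortization of Capelli and Strozecki (2023) turns amortized delay into worst-case delay by running several copies of an algorithm, at the cost of a factor $\log N$. We use their copies with a different schedule that avoids this factor. We also use backtracking without dead ends (Read and Tarjan, 1975), heavy and light children (Sleator and Tarjan, 1983), and the block nested-loop join from databases. Our memory lower bound follows the method of Borodin and Cook (1982).

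## 3 Methodology

### 3.1 Notation

The dataset $D$ has $n$ samples, $k$ binary features and binary labels. Trees have depth at most $d\ge1$. As in PRAXIS, splits with an empty side are excluded. The objective $c(t)$ of a tree is its number of errors plus $\gamma$ times its number of leaves, for an integer $\gamma\ge0$. Given an integer budget $\varepsilon$, we set $\mathcal R=\{t:c(t)\le\varepsilon\}$.

A *node* $u$ is a sequence of splits and branch directions starting at the root. It has $n_u$ samples and remaining depth $d_u$. Its *options* are the two leaf predictions and, if $d_u>0$, the splits. A tree at $u$ has at most $s_u=\min\{n_u,2^{d_u}\}$ leaves, and we write $s=s_{\rm root}$.

We use a word RAM whose words can hold objectives and the number of trees. The *delay* is the longest time before the first output, between two outputs, or after the last one.

### 3.2 Proxy Optimizer Framework

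**Definition 3.1 (Proxy; Heile et al., 2026a).** A proxy maps the samples and remaining depth of $u$ to a value $P(u)=c(t)$, for some tree $t$ at $u$. If $t$ has subtrees $t_L,t_R$ at children $L,R$, then $P(L)\le c(t_L)$ and $P(R)\le c(t_R)$.

The *price* $p(o)$ of an option is its objective if it is a leaf, and $P(L)+P(R)$ if it is a split. The *pilot option* at $u$ has the least price, denoted $p(u)$, with ties broken in a fixed order. The *pilot tree* $\pi_u$ uses only pilot options. We have
$$c(\pi_u)\le p(u)\le P(u).\tag{1}$$
The second inequality holds because the first option of the proxy's tree has price at most $P(u)$. The first follows by induction on $d_u$.

Given a budget $\beta\ge p(u)$, PRAXIS keeps each option at $u$ of price at most $\beta$. For a kept split, it first solves $L$ with budget $\beta-P(R)$. It then alternates between $R$ and $L$, giving each the budget $\beta$ minus the best objective found for the other. When the budgets stop growing, it attaches the last two results.

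Let $G(u,\beta)$ be the resulting AND/OR graph, viewed as a set of options, and let $\mu(u,\beta)$ be the least objective of a tree in it. The output $F$ consists of the trees in $G(\mathrm{root},\varepsilon)$ of objective at most $\varepsilon$. We assume $\varepsilon\ge p(\mathrm{root})$, since otherwise $F$ is empty.

**Definition 3.2 (Cost bound).** A cost bound is a known function $w_u$ of $n_u$ and $d_u$ such that:

- $w_u\ge kn_u$;
- $w_L+w_R\le w_u$ for every split;
- all prices at $u$ can be computed in time $O(w_u)$.

We set $\Delta=d\,w_{\rm root}$.

The runtime theorem for PRAXIS assumes $\mathrm{ProxyCompute}(n,k,d)=\Theta(n\,g(k,d))$, with $g=\Omega(1)$ nondecreasing in $d$. In that case $w_u=kn_u\lceil g(k,d)\rceil$ is a cost bound, and $\Delta$ agrees with Section 1 up to a constant. In general, the nodes of a tree $t$ at $u$ have total weight $w(t)\le(d_u+1)w_u$. In particular, $\pi_u$ can be computed in time $O((d_u+1)w_u)$.

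Algorithm 1 performs the PRAXIS search without storing the graph. It starts the alternation from pilot objectives, and it can be given a cap on the number of non-pilot choices.

```
Algorithm 1  EXPLORE(u, β)          [β ≥ p(u); the caller supplies π_u]
  price all options at u;  z ← ∞
  for each option o with p(o) ≤ β, in a fixed order:
      if o is not the pilot option:
          if the run has reached its cap on events: skip o
          else: record an EVENT; compute the pilot trees of o's children, if any
      accept o
      if o is a leaf: z ← min(z, p(o))
      else, with children L and R:
          x_L ← c(π_L);  x_R ← c(π_R)
          for v = L, R, L, R, ..., with v' the sibling of v:
              x_v ← min(x_v, EXPLORE(v, β − x_v'))
              stop if this was not the first call and x_v did not decrease
          z ← min(z, x_L + x_R)
  return z
```

By (1), every recursive call meets its precondition. Samples are partitioned in place in one index array. Apart from the data and the workspace for pricing, a run therefore needs $O(n+d(k+s))$ memory.

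**Lemma 3.3 (Same search).** Let $p(u)\le\beta\le\beta'$.

(a) $G(u,\beta)$ contains $\pi_u$, and $G(u,\beta)\subseteq G(u,\beta')$.

(b) Without a cap, EXPLORE$(u,\beta)$ returns $\mu(u,\beta)$. Together with its nested calls, it accepts exactly the options of $G(u,\beta)$.

**Lemma 3.4 (Events certify trees).** Suppose a call EXPLORE$(u,\beta)$, capped or not, contains $\nu$ events, including those in nested calls. Then it takes time $O((d_u+1)w_u(1+\nu))$. Moreover, at least $1+\nu$ trees at $u$ of objective at most $\beta$ use only pilot options and options of these events.

### 3.3 Algorithm details

**Phases.** Number the events of the uncapped run EXPLORE$(\mathrm{root},\varepsilon)$ as $1,\dots,E$. One option may occur in several events. A run capped at $M\le E$ has exactly the first $M$ events.

Let $H_M$ be the graph of all trees that use only pilot options and options of these events. Let $F_M$ be the set of its trees of objective at most $\varepsilon$. Lemmas 3.3 and 3.4 give
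$$\{\pi_{\rm root}\}=F_0\subseteq F_1\subseteq\dots\subseteq F_E=F,\qquad |F_M|>M.\tag{2}$$
A phase of RILL passes from $F_{M'}$ to $F_M$ for some $M'<M$. The trees already listed pay for the further search.

**Compression.** Put $\tau=\lceil\sqrt M\rceil$. In the run capped at $M$, a call is *long* if it contains more than $\tau$ events, or event $M'$, or event $M$. The nodes that have a long call form the *skeleton*, which contains the root and is closed under taking parents.

A *capsule* is a node of $H_M$ outside the skeleton whose parent is in the skeleton. We store the skeleton explicitly. For a capsule we store only a few numbers, from which we rebuild, or *load*, its subgraph when needed.

**Streaming.** Let $m(u)$ and $m(o)$ be the least objectives of trees of $H_M$ that start at node $u$ and with option $o$, respectively. Put $K=\lceil\sqrt{dM}\rceil$. Algorithm 2 is a coroutine that emits trees one at a time. It visits the heavier child of a split once, and may revisit the lighter child.

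```
Algorithm 2  STREAM(u, β)           [β ≥ m(u)]
  if u is a capsule: load it, and discard it on return
  for each option o of H_M at u with m(o) ≤ β, one with least m(o) first:
      if o is a leaf: emit it
      else, with children A and B such that w_A ≥ w_B:
          X ← ∅
          for each tree t emitted by STREAM(A, β − m(B)):
              if t is the first:
                  JOIN({t}), keeping in Top the K cheapest trees
                  received from B (all of them, if there are fewer)
              else if |Top| < K or c(t) + max c(Top) > β:
                  emit (o,t,t') for each t' in Top with c(t) + c(t') ≤ β
              else:
                  add t to X
                  if |X| = K: JOIN(X); X ← ∅            [a "full join"]
          if X ≠ ∅: JOIN(X)

JOIN(X):  for each tree t' emitted by STREAM(B, β − min c(X)):
              emit (o,t,t') for each t in X with c(t) + c(t') ≤ β
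```

A full join emits at least $K^2\ge dM$ trees, which pays for reloading the light side. Write $\Pi=(s+k)d^{3/2}$.

**Lemma 3.5 (One phase).** Given $0\le M'<M\le E$, one can list $F_M$ without repetition and tell for each tree whether it lies in $F_{M'}$. When $i$ trees have been listed, the time used is $O((M+i)\Delta)$. The memory is $O(n+\Pi\sqrt M)$, apart from the data and the pricing workspace.

**Scheduling.** The phases produce the $i$-th tree by time $O(i\Delta)$, but with long pauses. A queue would hide the pauses at the cost of linear memory. We use the following lemma instead.

**Lemma 3.6 (Removing pauses).** Suppose a deterministic algorithm has $N\ge1$ outputs and writes the $i$-th within $\theta i$ steps, for a known $\theta$ that also bounds the length of an output. Suppose it uses memory at most $\sigma(i)$ until its $i$-th output, or until it halts if $i>N$. Then its outputs can be listed with delay $O(\theta)$ in memory
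$$O\Big(\sum_{j=0}^{\lfloor\log_2N\rfloor+1}\sigma(2^{j+1})\Big).$$

**Runtime and Memory Requirements.** We can now state the main result. All proofs are in Appendix A.

**Theorem 3.7 (RILL delay and memory).** Take any proxy with a cost bound, and let $W$ be the workspace needed to price one node. RILL is deterministic and lists each of the $N$ trees returned by PRAXIS exactly once. Its delay is $O(\Delta)$, and its memory is
$$O\big(nk+W+n\log(2N)+(s+k)\,d^{3/2}\sqrt N\big).$$
In particular, under the hypothesis of the PRAXIS runtime theorem, the delay is $O(kd\cdot\mathrm{ProxyCompute}(n,k,d))$.

Summing the delays recovers that theorem, with $N$ in place of $|\mathcal R|$. Since the output is unchanged, the recovery conditions of Heile et al. (2026a) apply to RILL as they stand.

For the default proxy, a modified LicketySPLIT, the PRAXIS bound is $O(nk^3d^3)$ per tree. We can do better by computing the $k$ prices at a node together. Sharing feature counts between candidate splits is familiar from the depth-two solver of MurTree (Demirović et al., 2022).

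**Corollary 3.8 (Default proxy).** Let $\lambda=\gamma/n$ and $\rho=\min\{2^d,\lceil1/\lambda\rceil\}$, with $\rho=2^d$ if $\gamma=0$. With the default proxy and $W=\mathrm{poly}(n,k,d)$, RILL has delay
$$O(\rho\,n\,k^{2.09}d^3)\ \text{ if } n\ge k^2,\qquad O(\rho\,n\,k^{2.26}d^3)\ \text{ if } n\ge k.$$

When $\lambda>0$ or $d$ is fixed, this lowers the total running time by a polynomial factor.

**Lower Bounds.** A *black-box* algorithm knows $D,d,\gamma,\varepsilon$ and must list $F$ for every proxy. It learns about the proxy only by querying its value on a subset of the samples and a depth. Each step makes at most one query and writes at most one tree to a write-only output.

**Theorem 3.9 (Optimality for black-box proxies).**

(a) Let $k\ge12$, $n\ge2k$ and $d\le k/2$. On some instance, every deterministic black-box algorithm makes $\Omega(kd)$ queries on sets of at least $n/2$ samples before its first output. The instance may depend on the algorithm.

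(b) For every even $h\ge10$, there is a dataset with $n,k,d=O(h)$ and a family of proxies with $N=\Theta(2^h)$ for which the following holds. If a black-box algorithm lists $F$ with probability at least $2/3$, in $T$ steps and $S$ bits of memory, then
$$T\,(S+\log T)=\Omega(N^{3/2}).$$

On the instances in (b), polynomial delay thus requires $\sqrt N/\mathrm{polylog}\,N$ memory, matching Theorem 3.7 up to polylogarithmic factors. RILL does not list trees in order of objective. The proof of (b) shows that sorted order is incompatible with polynomial delay.

## 4 Conclusion

The trees found by PRAXIS can be streamed at its per-tree cost with square-root memory, and both bounds are tight for black-box proxies. Our results are theoretical, and we have not implemented RILL. Its polynomial memory factor pays off only for large $N$, and Corollary 3.8 relies on fast matrix multiplication. The lower bounds concern listing exactly $F$, so they leave room for other approximations of $\mathcal R$ and for methods tailored to one proxy.

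## Appendix A: Theoretical Results

### A.1 Proofs of Claims

**Proof of Theorem 3.7.** First output $\pi_{\rm root}$, in time $O(\Delta)$, and set $M_0=0$ and $N_0=1$.

In phase $j\ge1$, run EXPLORE capped at $2N_{j-1}$ to find $M_j=\min\{2N_{j-1},E\}$. If $M_j=M_{j-1}$, stop. By (2), this happens only when $M_{j-1}=E$. Otherwise apply Lemma 3.5 to $(M_{j-1},M_j)$, count $N_j=|F_{M_j}|$, and output the trees outside $F_{M_{j-1}}$. By (2), every tree of $F$ is output exactly once.

Suppose the $i$-th output occurs in phase $j$. For $1\le l<j$ we have $M_l<E$, and hence $N_l>M_l=2N_{l-1}$. Phase $l$ took time $O(N_l\Delta)$, so the earlier phases took $O(N_{j-1}\Delta)$ in total.

Also $i>N_{j-1}\ge M_j/2$. Phase $j$ has listed at most $i$ trees so far, since each of them is among the first $i$ outputs. Lemma 3.5 shows that the $i$-th output appears by time $O(i\Delta)$, using memory $O(n+\Pi\sqrt i)$. The whole run uses memory $O(n+\Pi\sqrt N)$.

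Now apply Lemma 3.6. We count a pricing at $u$ as $w_u$ steps, so that $\theta$ is a known multiple of $\Delta$. The copies in the proof of that lemma share the read-only data. We never switch copies during a pricing, which lengthens a turn by $O(\Delta)$ and lets all copies share one pricing workspace. The remaining memory is
$$\sum_{j\le\log_2N+1}O(n+\Pi\,2^{j/2})=O\big(n\log(2N)+\Pi\sqrt N\big).\qquad∎$$

**Proof of Corollary 3.8.** The default proxy (Heile et al., 2026a, Algorithm 2) returns the best leaf if no depth remains or that leaf has objective at most $2\gamma$. Otherwise it evaluates each split by running GREEDY on both children, recurses on the best split, and compares the result with the leaf.

GREEDY recurses with the same stopping rule. It chooses its split in $O(k)$ operations from a *table* giving, for each feature and label, the number of samples with that label and that feature equal to 1.

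A node needs a table only if it has more than $\gamma$ samples. So the two greedy runs that evaluate one split at a node $v$ need at most $\min\{2^{d_v},d\,n_v/\gamma\}$ tables.

To price $u$, run $k$ groups of $k$ threads. Group $j$ evaluates the proxy on both children of split $j$, visiting the nodes $v$ of the proxy's recursion one at a time. At $v$, thread $j'$ performs the two greedy runs for split $j'$. In each round, every thread requests at most one table.

A group's recursion has at most $d$ levels. On each level, $\sum 2^{d_v}\le2^{d_u}$ and $\sum n_v\le n_u$. The number of rounds is therefore at most
$$r_u=\min\{d\,2^{d_u},\ d^2n_u/\gamma\}.$$

All tables of a round are obtained by multiplying a $2k^2\times n$ indicator matrix by the $n\times k$ data matrix. Let $\mathsf{MM}\ge k^2(n+k)$ bound the time for this product. The same bound covers writing the indicators and reading the tables. All other work takes $O(k^2d^2n_u)$ time, because a thread handles each sample at $O(d^2)$ nodes.

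Thus $w_u=k^2d^2n_u+r_u\mathsf{MM}$ bounds the pricing time. Since $r_L+r_R\le r_u$, it is a cost bound, and it gives $\Delta=O(\rho\,d^3\,\mathsf{MM})$.

Let $\omega(1,a,1)$ be the exponent of multiplying an $x\times x^a$ matrix by an $x^a\times x$ matrix. It is unchanged by permuting the three dimensions. Le Gall and Urrutia (2018) prove $\omega(1,\frac12,1)<2.045$ and $\omega(1,2,1)<3.26$.

- If $n\ge k^2$, use $O(n/k^2)$ products with dimensions $k^2,k^2,k$. This gives $\mathsf{MM}=O(nk^{2.09})$.
- If $n\ge k$, use $O(n/k)$ products with dimensions $k^2,k,k$. This gives $\mathsf{MM}=O(nk^{2.26})$.

The strict inequalities absorb the cost of exact arithmetic. ∎

*Remark.* A recent preprint (OpenAI, 2026) states that $\omega(1,0.465,1)=2$ and $\omega(1,0.709,1)<2.092$. By convexity, these bounds would replace $2.09$ by $2.03$.

**Proof of Theorem 3.9(a).** Take $n-k$ zero vectors with label 0, called the *core*, and the unit vectors $e_1,\dots,e_k$ with label 1. Set $\gamma=0$ and $\varepsilon=k-d$.

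For a hidden sequence $f_1,\dots,f_d$ of distinct features, let $U_i=D\setminus\{e_{f_1},\dots,e_{f_i}\}$. The proxy answers as follows.

- On $(U_i,d-i)$, for $0\le i\le d$, it returns $k-d$. This is the objective of splitting off $e_{f_{i+1}},\dots,e_{f_d}$ in turn.
- On any other query containing the core, it returns the objective of the leaf predicting 1, which exceeds $\varepsilon$.
- On all other queries, it returns the objective of the best leaf.

Definition 3.1 holds, and $F$ consists of a single tree, which reveals the sequence.

An answer depends on the sequence only if the query removes $i\in\{1,\dots,d\}$ unit vectors from $D$ and has depth $d-i$. Such a query has at least $n/2$ samples and two possible answers. Call it a *hit* if its set is $U_i$.

Suppose at most $Q$ such queries precede the first output, without loss of generality all distinct. Append queries for any of $U_1,\dots,U_d$ not yet asked. Every run now has exactly $d$ hits among at most $Q+d$ queries. The positions of the hits determine the run, and therefore the sequence. Hence
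$$(k-d)^d\le\binom{Q+d}{d}\le\Big(\frac{e(Q+d)}{d}\Big)^d,$$
so $Q\ge d\,(k/(2e)-1)=\Omega(kd)$. ∎

**Proof of Theorem 3.9(b).**

*The instance.* The features are $f_0$, $a$, $b$, and $f_{i,\sigma}$ for $1\le i\le h$ and $\sigma\in\{0,1\}$. The data has two halves that differ only in $f_0$. Ignoring $f_0$, each half contains:

- three zero vectors (its core), with label 0;
- three copies of the unit vector $e_{i,\sigma}$ of each feature $f_{i,\sigma}$, with label 0;
- two samples with label 1, namely $y_1$ with only $a=b=1$ and $y_2$ with only $a=1$.

Set $\gamma=0$, $\varepsilon=2$ and $d=h+2$. For a binary string $z$ of length $i\le h$, let $U_z$ be a half with all copies of $e_{1,z_1},\dots,e_{i,z_i}$ removed.

Put $q=2^{h/2}$ and divide $\{0,1\}^h$ into $q$ blocks of size $q$. Separately for each half, *mark* one string in each block. Strings of different halves count as distinct. The proxy has these values:

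| Query | Value | Tree attaining it |
|---|---|---|
| $(D,d)$ | 0 | split on $f_0$, then on $a$ |
| $(U_\emptyset,h+1)$ | 0 | split on $a$ |
| $(U_\emptyset\setminus\{y_1,y_2\},h)$ | 0 | leaf 0 |
| $(U_z,h+1-i)$, with $z$ of length $i\ge1$ | 2 | leaf 0 |
| $(U_z\setminus\{y_1\},0)$, with $z$ marked | 1 | leaf 0 |

Any other query containing a core receives the objective of leaf 1, which is at least 3. The remaining queries receive the objective of the best leaf. Definition 3.1 holds, and each answer depends on whether at most one string is marked.

At the root, only the split on $f_0$ survives. Both halves have best objective 0, so every $U_z$ is explored with budget 2. The trees of objective at most 2 found in one half are:

- $O(1)$ trees that begin with the split on $a$, including one of objective 0;
- for each $z$ of length at most $h$, one tree of objective 2 that ends in a leaf at $U_z$;
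- for each marked $z$, one tree of objective 1 and one of objective 2 that split on $b$ at $U_z$.

Hence $N=\Theta(q^2)$. Say that a tree *names* a string $z$ of length $h$ if it splits on $b$ at $U_z$. Trees of $F$ name only marked strings. For each of the $q^2$ pairs of marked strings from opposite halves, some tree of $F$ names both.

*Finding marks is slow.* Choose the marks uniformly and independently. Any $r$ given strings are all marked with probability at most $q^{-r}$. Consider a deterministic procedure that tests at most $Q'$ distinct strings. The positions of its first $r$ positive answers determine which strings received them. So it finds $r$ marks with probability at most
$$\binom{Q'}{r}q^{-r}\le\Big(\frac{eQ'}{rq}\Big)^r.\tag{3}$$

*Segments.* Index the algorithm's random bits by time step, and fix them so that it is correct on at least $2/3$ of the markings. Put $r=S+\lceil\log_2T\rceil+1$ and $Q=r\lfloor q/24\rfloor$. Cut the run into segments of $Q$ steps.

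Fix a segment number and a starting memory state. Consider the procedure that runs this segment and then tests the first $r$ distinct strings named by its outputs. It makes at most $Q+r\le rq/12$ tests. By (3), it finds $r$ marks with probability at most $4^{-r}$.

There are at most $T2^S$ choices of segment number and state, and $T2^S4^{-r}\le1/4$. So on some marking the algorithm is correct and every segment names fewer than $r$ strings. Each segment then covers fewer than $r^2$ of the $q^2$ pairs, which gives $\lceil T/Q\rceil r^2>q^2$.

If $r\le q/2$, this yields $Tr=\Omega(q^3)$. If $r>q/2$, the same bound follows from $T\ge N$. ∎

*Consequences of this instance.* The sets $U_z$ are $\Omega(N)$ distinct subproblems of the graph. If we mark the first string of each block, the proxy runs in polynomial time. This gives the separation stated in Section 2. Also, a listing in order of objective must name a marked string within its first $O(1)$ outputs. By (3) with $r=1$, that takes $\Omega(\sqrt N)$ queries.

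### A.2 Proofs of the Supporting Lemmas

**Proof of Lemma 3.3.** We use induction on $d_u$. The two procedures treat leaves identically, so fix a split with $P(L)+P(R)\le\beta$. For $y\le P(R)$, define
$$\varphi_\beta(y)=\mu\big(R,\ \beta-\mu(L,\beta-y)\big).$$
Here $\beta-y\ge P(L)$. By induction and (1), $\mu(L,\beta-y)\le P(L)$, so the budget at $R$ is at least $P(R)$. Thus $\varphi_\beta$ is well defined and is at most $c(\pi_R)$.

By induction, $\mu$ is nonincreasing in the budget at both children. Hence $\varphi_\beta(y)$ is nondecreasing in $y$ and nonincreasing in $\beta$.

PRAXIS iterates $\varphi_\beta$ from $P(R)$. The iterates are nonnegative integers and decrease to the largest fixed point $y_\beta\le P(R)$, which is nonincreasing in $\beta$. The final budgets at $L$ and $R$ are $\beta-y_\beta$ and $\beta-\mu(L,\beta-y_\beta)$. Both are nondecreasing in $\beta$. Since the pilot option is always kept, (a) follows.

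Uncapped EXPLORE iterates the same map from $c(\pi_R)$. This value lies between $y_\beta$ and $P(R)$, so the iterates again decrease to $y_\beta$. The loop stops when the value on one side repeats, which means that the fixed point has been reached. On each side the budgets increase to the final budget of PRAXIS. By (a), the options accepted in earlier calls are among those accepted in the last one. This proves (b). ∎

**Proof of Lemma 3.4.**

*Trees.* By induction on $d_u$, we construct a set $Z$ of at least $1+\nu$ trees of the required kind. It will contain $\pi_u$, and its least objective will be the returned value.

An accepted leaf contributes itself. For an accepted split $o$, let the calls be $C_1,\dots,C_q$, where $C_i$ is at $v_i$, contains $\nu_i$ events and has the set $Z_i$. Let $z_i$ be a cheapest tree at the sibling of $v_i$, among that sibling's pilot tree and its earlier sets. Then $C_i$ has budget $\beta-c(z_i)$. Define
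$$X_i=\{(o,t,z_i):t\in Z_i\},$$
with $t$ placed at $v_i$. All these trees have objective at most $\beta$.

For $i\ge3$, the call $C_i$ is made only because $C_{i-1}$ lowered the value on its side. So $z_i$ is strictly cheaper than every tree on that side that occurs in $X_1,\dots,X_{i-2}$. Hence $X_i$ is disjoint from these sets. Also $|X_i\cap X_{i-1}|\le1$, since the two sets fix opposite subtrees. Therefore
$$\Big|\bigcup_iX_i\Big|\ge\sum_i(1+\nu_i)-(q-1)=1+\sum_i\nu_i.$$

The least objective in this union is the final $x_L+x_R$. It is attained in $X_i$ for the last call that lowered a value, or by $(o,\pi_L,\pi_R)\in X_1$ if no call did.

Let $Z$ be the union of the contributions of all accepted options. Exactly one of these options is not an event, so $|Z|\ge1+\nu$. The pilot option contributes $\pi_u$.

*Time.* A call without events has $Z=\{\pi_u\}$ and cannot lower a value. Thus $\nu_{i-1}\ge1$ whenever $3\le i\le q$. Using $w_{v_{i-1}}+w_{v_i}\le w_u$, we get
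$$\sum_iw_{v_i}(1+\nu_i)\le w_u+\sum_iw_{v_i}\nu_i+\sum_{i\ge3}w_{v_i}\nu_{i-1}\le w_u\Big(1+\sum_i\nu_i\Big).$$
Summed over the accepted splits, the right side is at most $w_u(1+\nu)$.

By induction, the given call and all its nested calls have total weight at most
$$w_u+d_uw_u(1+\nu)\le(d_u+1)w_u(1+\nu).$$
This pays for pricing and partitioning. Each event also computes pilot trees, in time $O(d_uw_u)$. ∎

**Proof of Lemma 3.5.** Call an option *old* if it is a pilot option or the option of one of the first $M'$ events. A tree of $F_M$ lies in $F_{M'}$ exactly when all its options are old.

*Small $M$.* If $M\le d^3$, one capped run stores $H_M$ with its old options marked. Each event adds one option and at most two pilot trees, so the size is $O(sM)=O(\Pi\sqrt M)$.

We list $F_M$ by backtracking in preorder. An option is allowed only if completing the partial tree with cheapest subtrees stays within $\varepsilon$. There are no dead ends, so the delay is $O(sk)=O(\Delta)$.

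From now on, assume $M>d^3$.

*The stored representation.* Calls at one depth are disjoint in time. So there are at most $(d+1)(M/\tau+2)=O(d\sqrt M)$ long calls.

Fix a capsule $v$. No call at $v$ is long. Each call at $v$ that contains an event therefore ends before event $M$ and is unaffected by the cap. Let $\beta_v$ be the largest budget of such a call. By Lemma 3.3, the part of $H_M$ at $v$ is $G(v,\beta_v)$. If there is no such call, it is $\pi_v$.

Similarly, a call at $v$ containing one of the first $M'$ events ends before event $M'$. If $\beta'_v$ is the largest budget of such a call, the old non-pilot options at or below $v$ are the non-pilot options of $G(v,\beta'_v)$. If there is no such call, there are none.

To load $v$, compute $\pi_v$ and repeat these two calls, storing what they accept. Let $e_v\le1+2\tau$ be one plus their total number of events. By Lemma 3.4, loading takes time $O(d\,w_ve_v)$, and the stored graph has size $O(s_v\tau)$.

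Calls at different capsules contain different events. Each capsule is a child of a pilot option or an event option at a skeleton node, so there are $O(d\sqrt M+M)=O(M)$ capsules. Hence
$$\sum_ve_v=O(M).\tag{4}$$

One capped run finds the skeleton. A second records its options, their old marks, and the budgets $\beta_v,\beta'_v$. We then load each capsule once to find $m(v)$, and compute $m$ on the skeleton from the bottom up. This takes time $O(M\Delta)$ and stores $O(kd\sqrt M)$ words. Finally, we run STREAM$(\mathrm{root},\varepsilon)$.

*Correctness.* We show by induction that STREAM$(u,\beta)$ emits each tree of $H_M$ at $u$ of objective at most $\beta$ exactly once, beginning with a cheapest one.

At a split, the first tree from $A$ is cheapest. The first join therefore sees every tree at $B$ that has any feasible partner, and it emits a cheapest pair first. Consider a later tree $t$ from $A$. If $|\mathrm{Top}|<K$ or $c(t)+\max c(\mathrm{Top})>\beta$, then all partners of $t$ lie in Top. Otherwise $t$ enters exactly one join, which finds all its partners.

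Two further facts follow. Every tree received from a child is used in some emitted tree. Also, a full join emits at least $K^2$ trees, since every member of $X$ is compatible with every member of Top.

*Memory.* At any moment, the unfinished invocations occupy the nodes of one partial tree. At each depth their values $s_u$ sum to at most $s$, and their weights to at most $w_{\rm root}$.

An invocation at $u$ holds $O(K)$ trees of size $O(s_u)$, for a total of $O(dsK)$. No loaded capsule lies below another, so together they occupy $O(s\tau)$. Invocations partition their samples in place, in nested ranges of one index array. The memory is thus $O(n+\Pi\sqrt M)$.

*Time spent loading.* Let $\Lambda(u)$ be the sum of $e_v$ over the capsules $v$ at or below $u$. We claim that an invocation at $u$ spends $O(d\,w_u\Lambda(u))$ time loading, if we exclude loads inside the full joins nested in it.

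This is clear at a capsule and below one. At a skeleton split, outside full joins, $A$ is streamed once and $B$ at most twice. Since $2w_B\le w_u$,
$$w_A\Lambda(A)+2w_B\Lambda(B)\le w_u\big(\Lambda(A)+\Lambda(B)\big).$$
Summing over the splits proves the claim by induction.

Charge each load to the innermost full join containing it, or to the root if there is none. By the claim and (4), the charges are as follows.

- The root is charged $O(M\Delta)$.
- A completed full join at $u$ is charged $O(d\,w_uM)=O(w_uK^2)$. This is $O(w_u)$ per tree that it emits.
- The full joins in progress are charged $O(d\sum_Bw_B\Lambda(B))$, summed over their light children $B$. On the path to any one capsule, these children have weights at most $w_{\rm root}/2,\ w_{\rm root}/4,\dots$. So the total is $O(d\,w_{\rm root}\sum_ve_v)=O(M\Delta)$.

*Other work.* Scanning options and partitioning samples take $O(w_u)$ time per invocation. Every finished invocation has emitted a tree, and the unfinished ones have total weight $O(\Delta)$.

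We maintain Top with a buffer of $2K$ trees and linear-time selection. We arrange Top and $X$ as heaps in linear time, so that the members below a threshold can be listed in time linear in their number. Each emission at $u$ then costs $O(w_u)$ amortized time. This includes copying the tree, checking its old marks, and its handling by the parent.

At any moment, the total time used is therefore $O(M\Delta+\Phi)$, where $\Phi$ is the sum of $w_u$ over all emissions so far, at all nodes.

*Bounding $\Phi$.* Say that a tree emitted by a child is *waiting* until its parent first uses it. We claim that $\Phi$ is at most the sum of $w(t)$ over the trees emitted by the root and the waiting trees.

Emitting $(o,t,t')$ at $u$ adds $w_u$ to $\Phi$. It adds $w_u+w(t)+w(t')$ to the other sum and removes at most $w(t)+w(t')$ from it. Emitting a leaf adds $w_u$ to both. So the claim is preserved.

Each unfinished invocation has at most $K+1$ waiting trees. When the root has emitted $i$ trees,
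$$\Phi\le i(d+1)w_{\rm root}+(K+1)(d+1)^2w_{\rm root}=O\big((i+Kd)\Delta\big).$$
Finally, $Kd=O(d^{3/2}\sqrt M)=O(M)$, because $M>d^3$. ∎

**Proof of Lemma 3.6.** Copy $j$ of the algorithm is responsible for the outputs numbered $2^j,\dots,2^{j+1}-1$, which we call its *range*. It starts from the beginning when first needed, discards earlier outputs, and stops after its range.

A *turn* runs a copy for $4\theta$ steps. The turn ends early if the copy stops, or if it reaches an output in its range, which it then *holds*.

Give copy 0 one turn, after which it holds the first output. While some copy holds an output, do the following.

1. Take the largest $j$ such that copy $j$ holds an output, and release that output.
2. Give one turn to copy $j$ and one to copy $j+1$.

By the choice of $j$, copy $j+1$ holds nothing when its turn begins. Only copies $j$ and $j+1$ can become holders in this round, so a stack keeps the holders in order. The delay is $O(\theta)$, and no output is released twice. Copy $j+1$ starts only after a release by copy $j$, which gives the memory bound.

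Suppose the schedule ends with some output unreleased, and take the least $j$ whose range contains one. Then $j\ge1$, and copy $j-1$ has released all $2^{j-1}$ outputs of its range. Each of these releases gave copy $j$ a turn.

Whenever a turn of copy $j$ ends with a held output, that output is released before the next release by copy $j-1$, and copy $j$ then receives another turn. So each of the $2^{j-1}$ turns given by copy $j-1$ begins a separate sequence of turns whose last turn finds no output in the range. That last turn runs for the full $4\theta$ steps, since copy $j$ still has an output to find.

Copy $j$ has therefore run for at least $2^{j+1}\theta$ steps, which suffices to reach every output in its range. It holds none at the end, so all of them were released. This is a contradiction. ∎
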